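# Cascading Collapse in Sim-Watchdog: Acceptance Rates for Thresholds Below √3

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Sim-Watchdog detector of Yan and Eidenbenz compares each new graph with the last graph it labeled normal. It keeps a mean and a variance for every similarity measure and every time lag, or *order*, and updates them from its own labels. We ask how much the higher orders help once the first order starts to reject clean data. We assume bounded, nondegenerate scores with regular conditional densities, thresholds below √3 standard deviations, and no retraining. On the event that all acceptance windows shrink to zero width away from the ends of the score range, we determine the growth exponent of the number of graphs accepted at each order. This event has probability one under a symmetry and unimodality condition, which holds for correlations between independent graphs with Gaussian edge weights. If the thresholds θ do not depend on the order, we obtain the rates up to constant factors. Give each measure the weight 3 − θ². Higher orders gain a power of time if one measure outweighs all the others together, a power of the logarithm if it ties with them, and at most a constant factor otherwise.**

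## I. Introduction

Detectors that monitor evolving networks rarely receive fresh labels, so many of them learn from their own decisions. Sim-Watchdog [11] is such a detector for dynamic graphs. It accepts a graph if each selected similarity score lies within θ standard deviations of its running mean, and it updates these statistics only on pairs of graphs that it has labeled normal. Discarding the tails lowers the estimated variance, which narrows the next test.

Sim-Watchdog appears to have a defense against this feedback. After an alarm, the next graph is compared with a reference two steps back, using separate statistics of order 2. After two alarms it uses order 3, and so on. Moreover, the higher orders receive data that they have never filtered. When three consecutive graphs are labeled normal, the similarity between the first and the third enters the order-2 statistics untested. It is natural to ask: *when the first order fails on a stream with no anomalies, how much do the higher orders recover?*

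We answer this question for thresholds below √3. For Gaussian scores, these thresholds correspond to a nominal false positive rate ρ above about 8.3% per measure. For uniform scores, every ρ > 0 gives such a threshold, namely √3(1 − ρ). The experiments in [11] perform best for ρ between 0.08 and 0.14, but the trained thresholds are not reported, and we make no claim about that dataset.

Our results assume the regularity conditions of Section III and a detector that is never retrained. **(1)** On the event that the acceptance windows collapse, we give a recurrence for the exact growth exponent at every order. The exponents depend only on the thresholds, and neither independence nor stationarity is needed. **(2)** For thresholds that do not depend on the order, we sharpen this to rates up to constant factors and find four regimes. For example, take a common threshold and m orders. With one measure, the accepted fraction decays with an exponent of order m^(−0.584…). With two measures, the extra orders gain only a factor of about (log t)^((log₂ m)/2). With three or more, they gain at most a constant factor. **(3)** We prove that all orders collapse almost surely when the score densities are symmetric and unimodal and vanish at most polynomially at the ends of their range.

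Section II reviews earlier work and Section III sets up the model. Section IV derives the results, Section V applies them to a concrete graph stream, and Section VI concludes. The probabilistic estimates are proved in the appendices.

## II. Related Work

The detector we study is the one in Section IV-C of [11]. The hardness theorems of that paper concern the offline selection of similarity measures, and its online rule is evaluated only experimentally.

That self-filtering can shrink a threshold to nothing is known. Lacaux *et al.* [7] compute a critical multiplier for iterated thresholding of a fixed sample. We claim no novelty for the existence of such a constant, and our √3 is simply the half-width of a uniform distribution divided by its standard deviation. Closest in application is the work of Kachna *et al.* [5]. For independent, identically distributed continuous scores, they show that a quantile threshold computed from a finite buffer of its own non-alerts has acceptance probability tending to zero. Balachandran [1] uses an urn model to study the contamination of a self-updating memory bank.

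Closest in method is the work of Krieger *et al.* [6] on groups that admit a candidate who is better than the current average. They obtain almost sure asymptotics with the Robbins–Siegmund theorem [8], and we follow them in using it. In generative modeling, Turgeman and Tirer [9] study when a vanishing share of real data prevents the collapse of iterated Gaussian estimation.

These works each follow a single self-updating sample or estimator. Here there is one sample per order, and the supply of unfiltered data to each is produced by the acceptances at lower orders. To our knowledge, rates for this coupled system have not been obtained before. Two features of the answer have familiar analogues. Logarithmic factors appear at ties between exponents in triangular urns [4], and linear interpolation is an established way to solve recurrences that divide at half [3].

## III. Problem Formulation

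There are d selected similarity measures, indexed by s, and m orders, indexed by r. (In [11], m is called $o_{max}$.) Let $X_{t,r}=(X_{t,r,s})_{s\le d}$ be the vector of similarities between $G_t$ and $G_{t-r}$. The detector is unaffected by affine rescaling of a measure, so we take bounded scores to lie in $I=(-1,1)$.

For each order r the detector holds a count $N_r$. For each measure it holds the mean $\mu_{s,r}$ and the sum of squared deviations $S_{s,r}$ of $N_r$ scores, and sets $\sigma_{s,r}^2=S_{s,r}/(N_r-1)$. The *window* of order r is the box

$$W_r=\prod_{s}\,[\mu_{s,r}-\theta_{s,r}\sigma_{s,r},\ \mu_{s,r}+\theta_{s,r}\sigma_{s,r}].$$

We condition on the training data. The thresholds $\theta_{s,r}>0$ and the initial statistics are then fixed, and we assume $N_r\ge2$ and $S_{s,r}>0$. The graph $G_0$ is labeled normal.

At step $t\ge1$, let $G_{t-r}$ be the last graph labeled normal.

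- If $r\le m$, then $G_t$ is *accepted at order r*, and labeled normal, when $X_{t,r}\in W_r$. Otherwise it raises an alarm.
- If $G_t$ is accepted, then $X_{t,i}$ is added to the statistics of order i for every $i\le m$ such that $G_{t-i}$ is labeled normal.
- If $r=m+1$, then $G_t$ is labeled normal without a test and becomes the new reference. It is not counted as accepted and causes no update.

The first two rules are Eqs. (13)–(14) and Algorithm 2 of [11]. That paper responds to a long run of alarms by inspection and possibly by retraining. The third rule is our model of an inspection that finds nothing wrong and keeps the statistics. By Welford's identity [10], adding a score x has the effect

$$S\leftarrow S+\frac{N}{N+1}(x-\mu)^2. \tag{1}$$

Let $\mathcal F_t$ be the history up to step t. We assume that for every compact interval $J\subset I$ there is a constant $\Lambda_J$ such that, almost surely, the following hold for all t and $r\le m$.

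**(A1)** Given $\mathcal F_{t-1}$, the vector $X_{t,r}$ has a density $f_{t,r}$. On $J^d$, the function $\log f_{t,r}$ is $\Lambda_J$-Lipschitz and bounded by $\Lambda_J$ in absolute value.

**(A2)** If $i+j=r$ with $i,j\ge1$, and both $X_{t,i}$ and $X_{t-i,j}$ lie in $J^d$, then $\operatorname{Var}(X_{t,r,s}\mid\mathcal F_{t-1},X_{t,i})\ge1/\Lambda_J$ for every s.

Thus (A2) says that two of the similarities among three graphs do not determine the third. To prove that collapse is certain, we also use the following condition.

**(A3)** Each $f_{t,r}$ is a nonincreasing function of $|x_s|$ when the other coordinates are fixed, for every s. Also, $f_{t,r}(x)\ge K^{-1}\prod_s(1-|x_s|)^K$ on $I^d$ for some constant $K>0$.

*Definition 1:* The collapse event $\mathcal E_r$ is the event that $\sigma_{s,i}\to0$ and $\limsup|\mu_{s,i}|<1$ for all s and all $i\le r$. The event $\mathcal E_0$ is the whole space.

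Let $A_r(t)$ be the number of graphs accepted at order r up to step t, and let $A(t)=\sum_rA_r(t)$. Our goal is to find how these counts grow.

We write $x\lesssim y$ if, almost surely on the event under discussion, $x\le cy$ for all large values of the argument, with a finite random constant c. We write $x\asymp y$ if also $y\lesssim x$. As in [11], $\delta(\cdot)$ denotes an indicator.

## IV. The Collapse Cascade

Throughout this section we assume (A1), (A2) and $\theta_{s,r}<\sqrt3$ for all s and r. Define

$$\kappa_{s,r}=\theta_{s,r}^2/3\in(0,1),\qquad \beta_{s,r}=(1-\kappa_{s,r})/2 .$$

### A. Direct and Indirect Updates

Let $0=\tau_0<\tau_1<\cdots$ be the steps labeled normal. *Cycle n* ends at $\tau_n$ and has length $g_n=\tau_n-\tau_{n-1}\le m+1$, so $\tau_n\asymp n$. The statistics change only at the ends of cycles, and we index them by n. Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal F_{\tau_n}$, and put

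$$p_r(n)=\mathbb P_n(g_{n+1}=r),\qquad v_r(n)=\prod_s\sigma_{s,r}(n),\qquad q_r(n)=\sum_{i+j=r}v_i(n)v_j(n).$$

Sums and extrema over $i+j=r$ always have $i,j\ge1$. In particular $q_1=0$.

Fix an order r, drop it from the subscripts, and let $B=\sum_s\beta_s$. Cycle n updates this order *directly* if $g_n=r$. It updates it *indirectly* if $g_n<r$ and $G_{\tau_n-r}$ is labeled normal. Only direct updates are filtered by $W_r$. Let $\chi_n$ and $\omega_n$ be the indicators of a direct and an indirect update, and define

$$C(n)=\sum_{u\le n}\omega_u,\qquad Z_{s,n}=\omega_n\,\big(S_s(n)-S_s(n-1)\big)\in[0,4].$$

The first lemma describes a single cycle. Let $U_{s,n+1}=(X_{\tau_n+r,r,s}-\mu_s(n))/(\theta_s\sigma_s(n))$, and let $e_s(n)=\mathbb E_n[U_{s,n+1}^2\mid g_{n+1}=r]$. If $p(n)=0$, set $e_s(n)=1/3$.

*Lemma 1:*

- (a) On $\mathcal E_r$, we have $p(n)\asymp v(n)$.
- (b) On $\mathcal E_r$, we have $|e_s(n)-1/3|\lesssim\sigma_s(n)$.
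- (c) On $\mathcal E_{r-1}$, we have $\mathbb E_nZ_{s,n+1}\gtrsim\sum_{i+j=r}\delta(g_n=j)\,v_i(n)$.
- (d) On $\mathcal E_{r-1}$, if (A3) holds, then $p(n)\gtrsim v(n)^{K+1}$.

We next define the exponents. Let $b_1=\infty$, and let $b_r=\min_{i+j=r}(a_i+a_j)$ for $r\ge2$. Let $a_r$ be the solution of

$$a=\sum_{s}\min\Big\{\beta_{s,r}(1-a),\ \frac{b_r-a}{2}\Big\}. \tag{2}$$

The right side is continuous and decreasing in a. It is positive at 0 and nonpositive at $\min\{1,b_r\}$. So the solution is unique, and $0<a_r<\min\{1,b_r\}$.

To interpret Eq. (2), suppose that n cycles bring $n^{1-a}$ direct updates and $n^{1-b}$ indirect ones. Filtering alone would shrink side s of the window to $n^{-\beta_s(1-a)}$, while the indirect updates alone would sustain a width of $n^{-(b-a)/2}$. The larger width prevails, and the product of the widths must equal the acceptance rate $n^{-a}$.

The next three lemmas make this precise. They form an induction step, and each assumes

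$$v_i(n)=n^{-a_i+o(1)}\ \text{ almost surely on }\mathcal E_{r-1},\text{ for all } i<r. \tag{3}$$

*Lemma 2:* Assume (3). On $\mathcal E_{r-1}$, for each fixed $\kappa\in[0,1]$ and each s,

$$1+\sum_{u\le n}\frac{\omega_u}{N(u)^\kappa}\ \asymp\ 1+\sum_{u\le n}\frac{Z_{s,u}}{N(u)^\kappa}\ \asymp\ 1+\sum_{u\le n}\frac{q(u)}{N(u)^\kappa}.$$

*Lemma 3:* Assume (3) and fix $k\ge1$. On the part of $\mathcal E_{r-1}$ where $p\gtrsim v^k$, we have $N(n)\to\infty$ and $C(n)\lesssim N(n)^{1-\epsilon}$ for some $\epsilon\in(0,1)$. Consequently $\sum_u\omega_u/N(u)<\infty$ there.

*Lemma 4:* Assume (3), and define $Y_s(n)=1+\sum_{u\le n}q(u)N(u)^{-\kappa_s}$. On $\mathcal E_r$, we have $A_r(\tau_n)\asymp N(n)$ and

$$v(n)\asymp N(n)^{-B}\prod_sY_s(n)^{1/2},\qquad N(n)^{1+B}\asymp\sum_{u\le n}\prod_sY_s(u)^{1/2}. \tag{4}$$

Appendix A contains the proofs of Lemmas 1–4.

### B. Growth Exponents

*Theorem 1:* Assume (A1), (A2) and that all thresholds are below √3. For each $r\le m$, almost surely on $\mathcal E_r$,

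$$v_r(n)=n^{-a_r+o(1)},\qquad N_r(n)=n^{1-a_r+o(1)},\qquad A_r(t)=t^{1-a_r+o(1)}.$$

*Proof:* For $r=1$, hypothesis (3) is empty and $Y_s=1$. Eq. (4) gives $N\asymp n^{1/(1+B)}$ and $v\asymp n^{-B/(1+B)}$, while Eq. (2) gives $a_1=B/(1+B)$.

Now let $r\ge2$ and assume the result for lower orders. Then (3) holds and $q(n)=n^{-b+o(1)}$. Define

$$z_s=1-b-\kappa_s(1-a)=2\beta_s(1-a)-(b-a), \tag{5}$$

and let $z_s^+=\max\{z_s,0\}$. The s-th minimum in Eq. (2) equals $\beta_s(1-a)-z_s^+/2$. Hence Eq. (2) is equivalent to

$$(1+B)(1-a)=1+\tfrac12\sum_sz_s^+. \tag{6}$$

Let $P=\{s:z_s>0\}$. If $s\in P$, then $b<1$. Since N is nondecreasing, it follows that $Y_s(u)\ge N(n)^{-\kappa_s}n^{1-b-o(1)}$ for $n/2\le u\le n$. For $s\notin P$ we use $Y_s\ge1$. Eq. (4) then gives

$$N(n)^{1+B+\frac12\sum_{s\in P}\kappa_s}\ \ge\ n^{1+|P|(1-b)/2-o(1)}.$$

By Eqs. (5) and (6), $1+|P|(1-b)/2$ is exactly $1-a$ times the exponent on the left. Thus $N(n)\ge n^{1-a-o(1)}$.

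Substituting this bound in the definition of $Y_s$ gives $Y_s(n)\le n^{z_s^++o(1)}$. Eqs. (4) and (6) now yield $N(n)\le n^{1-a+o(1)}$. With N determined, we get $Y_s(n)=n^{z_s^++o(1)}$, and then $v(n)=n^{-a+o(1)}$ by Eqs. (4) and (6).

For every r, the statement about $A_r$ follows from $A_r(\tau_n)\asymp N(n)$ and $\tau_n\asymp n$. □

### C. Rates up to Constant Factors

Suppose now that $\theta_{s,r}=\theta_s$ for all r. This is what calibration to a common false positive rate gives, at the population level, when the scores of different orders have the same distribution up to location and scale. Number the measures so that $\beta_1\ge\dots\ge\beta_d$, and set

$$B'=B-\beta_1,\qquad \lambda=\frac{2}{3+2B'}.$$

Define φ and ψ on $[1,\infty)$ by

$$\varphi(2^k)=\lambda^k,\qquad \psi(2^k)=k/2\qquad(k=0,1,2,\dots),$$

with linear interpolation between consecutive powers of two.

*Theorem 2:* Assume (A1), (A2) and that the thresholds are below √3 and do not depend on the order. For each $r\le m$, the following hold almost surely on $\mathcal E_r$.

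1. If $\beta_1<B'$, then $A_r(t)\asymp t^{1/(1+B)}$.
2. If $\beta_1=B'$ and $d=2$, then $A_r(t)\asymp t^{1/(1+B)}(\log t)^{\psi(r)}$.
3. If $\beta_1=B'$ and $d\ge3$, then $A_r(t)\asymp t^{1/(1+B)}(\log t)^{(1-\varphi(r))/(1+B)}$.
4. If $\beta_1>B'$, then $A_r(t)\asymp t^{1-a_r}$, where
$$1-a_r=\frac{\varphi(r)}{1+B}+\frac{1-\varphi(r)}{1+2B'}.$$

In every case, $A(t)\asymp A_m(t)$ on $\mathcal E_m$.

*Proof:* On $[2^k,2^{k+1}]$ the slope of φ is $-(1-\lambda)(\lambda/2)^k$ and the slope of ψ is $2^{-k-1}$. So φ is convex and ψ is concave. Both are linear between consecutive integers, and they satisfy $\varphi(2x)=\lambda\varphi(x)$ and $\psi(2x)=\psi(x)+1/2$. For $r\ge2$ the most balanced split is therefore extremal, and

$$\begin{aligned}\min_{i+j=r}\big(\varphi(i)+\varphi(j)\big)&=2\varphi(r/2)=(3+2B')\varphi(r),\\ \max_{i+j=r}\big(\psi(i)+\psi(j)\big)&=2\psi(r/2)=2\psi(r)-1.\end{aligned}\tag{7}$$

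Let $N_r^*(n)$ be the claimed rate, with t replaced by n and $\log t$ by $L(n)=\log(n+2)$. We prove by induction that $N_r\asymp N_r^*$ and $v_r\asymp N_r^*/n$. The case $r=1$ was shown in the proof of Theorem 1. Let $r\ge2$.

**Step 1: a comparison argument.** If $z_s<0$, then Theorem 1 shows that $Y_s\asymp1$. So only the measures in $P_0=\{s:z_s\ge0\}$ matter in Eq. (4). Let $Y_s^*$ be defined like $Y_s$, with $N^*$ in place of N. We claim that it is enough to verify

$$|P_0|\le2\qquad\text{and}\qquad\prod_{s\in P_0}Y_s^*(n)^{1/2}\asymp N^*(n)^{1+B}/n. \tag{8}$$

Since $N^*$ is a positive power of n times a power of L, summing (8) gives $N^*(n)^{1+B}\asymp\sum_{u\le n}\prod_{s\in P_0}Y_s^*(u)^{1/2}$. All quantities here and in Eq. (4) are positive, so the constants can be chosen to work for every $n\ge1$. Let

$$R(n)=\max_{u\le n}\ \max\{N(u)/N^*(u),\ N^*(u)/N(u)\}.$$

For $u\le n$, the values $Y_s(u)$ and $Y_s^*(u)$ differ by a factor of at most $R(n)^{\kappa_s}$. Comparing the two sums gives

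$$R(n)^{1+B}\lesssim R(n)^{\frac12\sum_{s\in P_0}\kappa_s}.$$

The exponent on the right is below 1, so R is bounded. Hence $N\asymp N^*$ and $Y_s\asymp Y_s^*$, and Eqs. (4) and (8) give $v\asymp N^*/n$. This proves the claim.

**Step 2: cases 1–3.** By induction, $b=2a_1$. At $a=a_1=B(1-a_1)$, Eq. (5) gives $z_s=(2\beta_s-B)(1-a_1)\le0$. So Eq. (6) holds, $a_r=a_1$, and $P_0=\{s:2\beta_s=B\}$.

In case 1, $P_0$ is empty and $N^*(n)^{1+B}=n$, so (8) holds.

In case 2 we have $P_0=\{1,2\}$, and in case 3 we have $P_0=\{1\}$. For $s\in P_0$ we have $z_s=0$ and $\kappa_s=1-B$. Let $\ell_i$ be the claimed power of the logarithm at order i, and let $\ell'=\max_{i+j=r}(\ell_i+\ell_j)$. Then $q(n)\asymp n^{-b}L(n)^{\ell'}$, so

$$Y_s^*(n)\asymp1+\sum_{u\le n}u^{-1}L(u)^{\ell'-(1-B)\ell_r}.$$

In case 2, Eq. (7) gives $1+\ell'=2\ell_r$. As $\ell_r>0$, we get $Y_1^*\asymp Y_2^*\asymp L^{(1+B)\ell_r}$. In case 3 we have $2B'=B$, and Eq. (7) gives $1+\ell'=(3+B)\ell_r$. Hence $Y_1^*\asymp L^{2(1+B)\ell_r}$. In both cases the product in (8) is of order $L^{(1+B)\ell_r}$, as required.

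**Step 3: case 4.** Put $a_\infty=2B'/(1+2B')$, which is less than $a_1$ because $2B'<B$. The claimed exponent is $a=a_\infty+(a_1-a_\infty)\varphi(r)$, and it lies strictly between $a_\infty$ and $a_1$. By induction and Eq. (7), $q(n)\asymp n^{-b}$ with

$$b=2a_\infty+(3+2B')(a-a_\infty)=(3+2B')a-2B'.$$

At this value of a, Eq. (5) becomes $z_s/2=(\beta_s+B')(1-a)-a$. For $s\ge2$ this is at most $2B'(1-a)-a$, which is negative since $a>a_\infty$. For $s=1$ it equals $(1+B)(1-a)-1$, which is positive since $a<a_1$. So Eq. (6) holds, $a_r=a$, and $P_0=\{1\}$. Finally $Y_1^*(n)\asymp n^{z_1}$, which gives (8).

The rates for $A_r$ follow as in Theorem 1. They are nondecreasing in r, so $A\asymp A_m$. □

### D. Almost Sure Collapse

Theorems 1 and 2 describe the detector on the collapse event. The following theorem gives a class of streams for which no other outcome is possible.

*Theorem 3:* Assume (A1)–(A3) and that all thresholds are below √3. Then $\mathbb P(\mathcal E_m)=1$ for every m and all initial statistics. In particular, the fraction of tested graphs that raise an alarm tends to 1 almost surely.

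The proof appears in Appendix B.

## V. An Application to Random Graph Streams

Fix a set of $D\ge4$ edges, each carrying d numerical attributes. Suppose that all attribute values, over all edges and steps, are independent standard Gaussians. Let measure s be the Pearson correlation between the vectors of attribute s in the two graphs. This is an affine function of the squared $l_2$ distance between the standardized vectors. The stream is stationary and has no anomalies.

After centering and normalization, each attribute vector is uniform on the unit sphere of a space of dimension $D-1$. Given the past, $X_{t,r}$ therefore has a density proportional to $\prod_s(1-x_s^2)^{(D-4)/2}$. This gives (A1) and (A3).

For (A2), condition also on $X_{t,i}$, and write $x=X_{t,i,s}$ and $y=X_{t-i,j,s}$. The component of the new vector orthogonal to the vector at step $t-i$ has a uniform direction in dimension $D-2$. So the conditional variance of $X_{t,i+j,s}$ is $(1-x^2)(1-y^2)/(D-2)$, which is bounded below for $x,y\in J$.

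For order-independent thresholds below √3, the rates of Theorem 2 thus hold with probability one on this stream. Table I gives one example of each regime.

**Table I. Almost sure order of the number A(t) of accepted graphs**

| Thresholds | m = 1 | m = 2 | m = 3 | m = 4 |
|---|---|---|---|---|
| 1.5 | $t^{8/9}$ | $t^{25/27}$ | $t^{76/81}$ | $t^{77/81}$ |
| 1.5, 1.5 | $t^{4/5}$ | $t^{4/5}\log^{1/2}t$ | $t^{4/5}\log^{3/4}t$ | $t^{4/5}\log t$ |
| $\sqrt{1.5}$, 1.5, 1.5 | $t^{2/3}$ | $t^{2/3}\log^{2/7}t$ | $t^{2/3}\log^{18/49}t$ | $t^{2/3}\log^{22/49}t$ |
| 1.5, 1.5, 1.5 | $t^{8/11}$ | $t^{8/11}$ | $t^{8/11}$ | $t^{8/11}$ |

With a single measure, $B'=0$ and $\lambda=2/3$. For $2^k\le m\le2^{k+1}$, Theorem 2 then reads

$$\frac{A(t)}{t}\asymp t^{-a_m},\qquad a_m=\frac{3-\theta^2}{9-\theta^2}\cdot\frac{2^{k+2}-m}{3^{k+1}}.$$

So $a_m$ is of order $m^{-\log_2(3/2)}$. For fixed θ, the number of orders needed to achieve $A(t)\gtrsim t^{1-\epsilon}$ is $\Theta(\epsilon^{-1/\log_2(3/2)})=\Theta(\epsilon^{-1.709\ldots})$. With two or more measures, no number of orders raises the exponent above $\max\{1/(1+B),\,1/(1+2B')\}$, which is less than 1.

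## VI. Conclusions

When all thresholds are below √3 and the detector is not retrained, the higher orders of Sim-Watchdog cannot prevent collapse on streams satisfying (A1)–(A3). For order-independent thresholds, they slow it by a power of time exactly when one measure carries more than half of the total weight $\sum_s(3-\theta_s^2)$. The gain comes from the untested updates, and the dominant ones at order r are produced by two consecutive acceptances at orders near r/2.

The results are asymptotic, and they do not say how soon the rates become visible. They do not cover discrete scores, or ensembles with thresholds on both sides of √3. We also leave open whether (A1) and (A2) alone give collapse a positive probability, and what happens when the number of orders is unbounded.

## Appendix A: Proofs of Lemmas 1–4

We use the conditional Borel–Cantelli lemma in the following form [2].

**(BC)** If $\xi_n$ is adapted, nonnegative and bounded by a deterministic constant, then almost surely $1+\sum_{u\le n}\xi_u\asymp1+\sum_{u\le n}\mathbb E_{u-1}\xi_u$.

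*Proof of Lemma 1:* Extend the densities by zero outside $I^d$, and define

$$h_n(x)=\mathbb E_n\big[\delta(g_{n+1}\ge r)\,f_{\tau_n+r,r}(x)\big].$$

The event $g_{n+1}\ge r$ is decided by step $\tau_n+r-1$, and the windows do not move within a cycle. Hence

$$\mathbb P_n(g_{n+1}=r,\ X_{\tau_n+r,r}\in dx)=\delta(x\in W_r(n))\,h_n(x)\,dx. \tag{9}$$

On $\mathcal E_{r-1}$, the windows of orders below r eventually lie in $J^d$, where $J=[-1+1/k,\,1-1/k]$ for some random integer k. On $\mathcal E_r$ the same is true of $W_r$. There are countably many such intervals, and whether a window lies in $J^d$ is known at the start of the cycle. We may therefore apply (A1) and (A2) with this J.

By (A1), $p_i\lesssim v_i\to0$ for $i<r$. So $\mathbb P_n(g_{n+1}\ge r)\ge1/2$ for large n on $\mathcal E_{r-1}$.

(a) For large n, we have $e^{-\Lambda_J}/2\le h_n\le e^{\Lambda_J}$ on $W_r(n)$. The volume of this window is a constant times $v(n)$.

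(b) Averaging preserves the inequality $f(x)\le e^{\Lambda_J|x-y|}f(y)$ on $J^d$. So, with the other coordinates fixed, $h_n$ varies along side s of the window by a factor of at most $e^{2\Lambda_J\theta_s\sigma_s}$. Given $g_{n+1}=r$, the density of $U_{s,n+1}$ is then within this factor of the uniform density on $[-1,1]$, whose second moment is 1/3.

(c) Suppose that $g_n=j<r$. Put $i=r-j$ and $t=\tau_n+i$. The event $g_{n+1}=i$ is determined by $\mathcal F_{t-1}$ and $X_{t,i}$, and it causes an indirect update of order r. On this event both $X_{t-i,j}$ and $X_{t,i}$ have passed their tests, so they lie in $J^d$ when n is large. By Eq. (1) and (A2), the expectation of $Z_{s,n+1}$ given $\mathcal F_{t-1}$ and $X_{t,i}$ is then at least $2/(3\Lambda_J)$. The event has conditional probability $p_i(n)$, and $p_i\asymp v_i$ by part (a) at order i.

(d) Let $w_s=\min\{\theta_s\sigma_s,1/2\}$. Since $\sigma_s^2\le2$, we have $w_s\asymp\sigma_s$. If $\mu_s\ge0$, side s of the window contains $[\mu_s-w_s,\ \mu_s-w_s/2]$, and $1-|x|\ge w_s/2$ on this interval. The case $\mu_s<0$ is symmetric. Integrating the lower bound in (A3) over the product of these intervals gives $p\gtrsim\prod_sw_s^{K+1}$. □

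*Proof of Lemma 2:* For $r=1$ all three sums vanish, so let $r\ge2$. Call a positive adapted sequence *tame* if its terms, and the ratios of consecutive terms in either direction, are bounded by a deterministic constant. Each $S_{s,i}$ starts positive and grows by at most 4 per cycle, and each count grows by at most 1. So the $v_i$, the sequence $N^{-\kappa}$, and their products are tame.

For $i_1,\dots,i_k<r$, let $[i_1,\dots,i_k]_u$ be the indicator that $u\ge k$ and $(g_{u-k+1},\dots,g_u)=(i_1,\dots,i_k)$. The empty word has indicator 1. For tame w,

$$\begin{aligned}1+\sum_{u\le n}w(u)[i_1,\dots,i_k]_u&\asymp1+\sum_{u\le n}w(u-1)[i_1,\dots,i_{k-1}]_{u-1}\,p_{i_k}(u-1)\\&\asymp1+\sum_{u\le n}w(u)v_{i_k}(u)\,[i_1,\dots,i_{k-1}]_u.\end{aligned}$$

The first step replaces $w(u)$ by $w(u-1)$ and applies (BC). The second uses Lemma 1(a) at order $i_k$ and shifts the index, which changes the sum by a bounded amount. Since $wv_{i_k}$ is tame, we can repeat the argument to obtain

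$$1+\sum_{u\le n}w(u)[i_1,\dots,i_k]_u\asymp1+\sum_{u\le n}w(u)\,v_{i_1}(u)\cdots v_{i_k}(u). \tag{10}$$

For $u>m$, the indicator $\omega_u$ is the sum of $[i_1,\dots,i_k]_u$ over the finitely many words with $k\ge2$ and $i_1+\dots+i_k=r$. In Eq. (10), the words of length two contribute q. If $i+j<r$, then (3) and $a_{i+j}<b_{i+j}\le a_i+a_j$ give $v_iv_j\lesssim v_{i+j}$. By merging letters, each longer word therefore contributes $\lesssim q$. Taking $w=N^{-\kappa}$ shows that the first and third expressions in the lemma have the same order.

The second expression is at most four times the first. For its lower bound, replace $N(u)$ by $N(u-1)$ and apply (BC) and Lemma 1(c). Then use Eq. (10) with the one-letter word j and $w=v_iN^{-\kappa}$, for each pair $i+j=r$. □

*Proof of Lemma 3:* Let $Q(n)=1+\sum_{u\le n}q(u)$. By (3), $Q(n)=n^{\gamma+o(1)}$ with $\gamma=\max\{0,1-b_r\}<1$. Lemma 2 with $\kappa=0$ gives $C\lesssim Q$ and $S_s\gtrsim Q$.

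Put $c=kd/2$. For $n/2\le u<n$ we then have $p(u)\gtrsim\big(Q(\lfloor n/2\rfloor)/N(n)\big)^{c}$. By (BC),

$$N(n)\gtrsim\sum_{u<n}p(u)\gtrsim n\,\big(Q(\lfloor n/2\rfloor)/N(n)\big)^c.$$

So $N(n)\ge n^{(1+c\gamma)/(1+c)-o(1)}$. Since $(1+c\gamma)/(1+c)>\gamma$, we get $N\to\infty$ and $C\lesssim N^{1-\epsilon}$ for some $\epsilon\in(0,1)$. At the j-th indirect update we thus have $N\gtrsim j^{1/(1-\epsilon)}$, which gives the summability. □

*Proof of Lemma 4:* By Lemma 1(a), Lemma 3 applies on $\mathcal E_r$ with $k=1$. Fix s and omit it. Define

$$\Gamma(n)=\prod_{u=0}^{n-1}\Big(1+\chi_{u+1}\,\theta^2U_{u+1}^2\,\frac{N(u)}{N(u)^2-1}\Big).$$

By Eq. (1), a direct update multiplies S by the corresponding factor, and an indirect update adds Z. Hence

$$S(n)=\Gamma(n)\Big(S(0)+\sum_{u\le n}\frac{Z_u}{\Gamma(u)}\Big). \tag{11}$$

The count rises by one at each update, so $\sum_u\chi_{u+1}/N(u)^2\le1$. Also $|U_{u+1}|\le1$ whenever $\chi_{u+1}=1$. The martingale $\sum_{u<n}\chi_{u+1}(U_{u+1}^2-e(u))/N(u)$ is therefore bounded in $L^2$, and it converges almost surely. By Lemma 3, $\sum_{u<n}\chi_{u+1}/N(u)=\log N(n)+O(1)$. Expanding the logarithm gives

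$$\log\Gamma(n)=\kappa\log N(n)+\theta^2\sum_{u<n}\chi_{u+1}\frac{e(u)-1/3}{N(u)}+O(1). \tag{12}$$

We use Eq. (12) twice. First, $e(u)\to1/3$ by Lemma 1(b), so $\Gamma=N^{\kappa+o(1)}$. By Lemma 3, there are $\lesssim2^{j(1-\epsilon)}$ indirect updates with $2^j\le N<2^{j+1}$. Summing over j in Eq. (11) gives $S\le N^{\max\{\kappa,1-\epsilon\}+o(1)}$. Since $\kappa<1$, we obtain $\sigma\lesssim N^{-\epsilon'}$ for some $\epsilon'>0$.

Second, this bound and Lemma 1(b) make the sum in Eq. (12) absolutely convergent. So $\Gamma\asymp N^\kappa$. Eq. (11) and Lemma 2 now give $S_s\asymp N^{\kappa_s}Y_s$, that is, $\sigma_s\asymp N^{-\beta_s}Y_s^{1/2}$. This proves the first relation in Eq. (4).

Next, $N(n)=N(0)+A_r(\tau_n)+C(n)$ and $C=o(N)$. By (BC) and Lemma 1(a),

$$N(n)\asymp A_r(\tau_n)\asymp\tilde N(n):=1+\sum_{u\le n}v(u).$$

Since v is bounded,

$$\tilde N(n)^{1+B}-\tilde N(n-1)^{1+B}\asymp N(n)^Bv(n)\asymp\prod_sY_s(n)^{1/2}.$$

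Summing over n proves the second relation. □

## Appendix B: Proof of Theorem 3

We use the Robbins–Siegmund theorem [8].

**(RS)** Let $V_n,\eta_n,\xi_n,\zeta_n$ be nonnegative and adapted, with $\mathbb E_nV_{n+1}\le(1+\eta_n)V_n+\xi_n-\zeta_n$. Then, almost surely on the event $\sum_n(\eta_n+\xi_n)<\infty$, the sequence $V_n$ has a finite limit and $\sum_n\zeta_n<\infty$.

*Proof:* We show by induction that $\mathbb P(\mathcal E_r)=1$. Suppose that $\mathbb P(\mathcal E_{r-1})=1$. Theorem 1 at the lower orders gives (3). Lemma 1(d) and Lemma 3 then show that, almost surely, $N\to\infty$ and $\sum_n\omega_{n+1}/N(n)<\infty$. It follows that $\sum_n\chi_{n+1}/N(n)=\infty$. Put $\eta_n=\mathbb E_n[\omega_{n+1}]/N(n)$. By (BC),

$$\sum_n\eta_n<\infty,\qquad\sum_n\frac{p(n)}{N(n)}=\infty. \tag{13}$$

Fix s and omit it. Let $V=\mu^2+S/N$ be the mean square of the stored scores, and let x be the score tested at order r in cycle $n+1$. By (A3), the function $h_n$ in Eq. (9) is nonincreasing in $|x|$ when the other coordinates are fixed, while $x^2$ is increasing in $|x|$. By Chebyshev's association inequality, these two functions have nonpositive covariance under the uniform distribution on $[\mu-\theta\sigma,\mu+\theta\sigma]$. Integrating over the other coordinates gives $\mathbb E_n[\chi_{n+1}x^2]\le p\,(\mu^2+\kappa\sigma^2)$.

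Now $\mu^2+\kappa\sigma^2=V-(2\beta-1/N)\sigma^2$. From the almost surely finite stopping time at which N reaches $1/\beta$, we therefore have

$$\mathbb E_n[\chi_{n+1}x^2]\le p\,(V-\beta\sigma^2). \tag{14}$$

**The variance tends to zero.** Adding a score $x'$ changes V by $(x'^2-V)/(N+1)$. By Eq. (14),

$$\mathbb E_nV(n+1)\le V(n)+\eta_n-\frac{\beta p\sigma^2}{N+1}.$$

So (RS) gives $\sum_np\sigma^2/N<\infty$, and (BC) gives $\sum_n\chi_{n+1}\sigma^2/N<\infty$. The corresponding sum over indirect updates is also finite, because $\sigma^2\le2$.

Write $\sigma_{[k]}$ for the value of σ while the count equals k. We have shown that $\sum_k\sigma_{[k]}^2/k<\infty$. Since S is nondecreasing, $\sigma_{[j]}^2\ge\sigma_{[k]}^2/3$ for $k\le j\le2k$. The terms with $k\le j\le2k$ thus sum to at least $\sigma_{[k]}^2/6$. Hence $\sigma\to0$.

**The mean stays away from ±1.** We adapt the usual inverse-moment argument for Pólya's urn. Let $T=N(1-V)$, which is the sum of $1-x'^2$ over the stored scores $x'$. It is positive and nondecreasing. A direct update increases it by $y=1-x^2\in[0,1]$, and Eq. (14) gives $\mathbb E_n[\chi_{n+1}y]\ge pT/N$. By Eq. (13) and (BC), $T\to\infty$.

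From the stopping time at which both $T\ge2$ and $N\ge1/\beta$, define $M=N/(T-1)$. By convexity,

$$\frac1{T-1+y}\le\frac{1-y}{T-1}+\frac yT=\frac{T-y}{T(T-1)}.$$

Therefore

$$\mathbb E_n[\chi_{n+1}M(n+1)]\le p\,\frac{(N+1)(1-1/N)}{T-1}\le p\,M(n).$$

An indirect update multiplies M by at most $1+1/N$, and a cycle without an update leaves it unchanged. So $\mathbb E_nM(n+1)\le(1+\eta_n)M(n)$, and (RS) shows that M is almost surely bounded. Since $1-\mu^2\ge T/N\ge1/M$, we get $\limsup|\mu|<1$.

This holds for every s, so $\mathbb P(\mathcal E_r)=1$ and the induction is complete. Finally, Theorem 1 gives $A(t)=o(t)$, while at least $mt/(m+1)$ of the first t graphs are tested. The fraction of tested graphs that raise an alarm therefore tends to 1. □
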